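# When Is ADMM Coordinate Descent? Thresholds, Constructions, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Tibshirani (2017) showed that ADMM for projecting onto two convex sets coincides with Dykstra's algorithm, and hence with block coordinate descent, when one set is a subspace containing the point and the augmented Lagrangian parameter is $\rho=1$. We determine how far this extends when coordinate descent may be run on an enlarged problem. The enlargement adds unpenalized variables (dually, linear subspaces), and may depend on the design but not on the response or the penalties.

His parallel-ADMM-CD method is exactly such a coordinate descent if $\rho(2\rho-1)s<1$, and is not if $\rho(2\rho-1)s>1$, where $s\in(0,1]$ measures the overlap of the predictor blocks. When the added blocks are updated last, we find exactly how many are needed. For two arbitrary convex sets, unrelaxed ADMM is never of this form, while over-relaxed ADMM is, precisely on an explicit parameter region. Both results come from a general test on the memory of a proximal method.

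Finally, we give a lasso problem with $p$ unit-norm predictors and smallest Gram eigenvalue $\nu\le1/2$ on which every parallel coordinate descent of this kind needs $\Omega(p/\nu)$ sweeps to reduce the optimality gap fourfold. Tuned parallel-ADMM-CD needs $O(\sqrt{p/\nu}\log(p/\nu))$.

## 1 Introduction

Let $y\in\mathbb R^n$, and let $X=[X_1,\ldots,X_d]\in\mathbb R^{n\times p}$ have blocks of full column rank. We consider the *regularized regression problem*

$$
\min_{w\in\mathbb R^p}\;F(w)=\tfrac12\|y-Xw\|^2+h(w),\qquad h(w)=\sum_{i=1}^d h_i(w_i),\tag{1}
$$

with closed, proper, convex $h_i$. When $h_i$ is the support function of a closed convex set $D_i$, its dual is the *best approximation problem*

$$
\min_{u\in\mathbb R^n}\;\|y-u\|^2\quad\text{subject to}\quad u\in C_1\cap\cdots\cap C_d,\qquad C_i=\{u:X_i^Tu\in D_i\}.\tag{2}
$$

Block coordinate descent on (1) is the algorithm of Dykstra (1983) on (2). This was shown by Han (1988) and Gaffke and Mathar (1989), and for general $X$ by Tibshirani (2017).

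The place of ADMM in this picture is less settled. Boyd et al. (2011) identified a version of ADMM with Dykstra's algorithm, but Bauschke and Koch (2013) and Moursi and Zinchenko (2018) showed that the methods differ in general. Tibshirani (2017) found the case of agreement recalled in the abstract. He also derived a method called parallel-ADMM-CD, which is Dykstra's algorithm in a product space at $\rho=1$, and which ran faster in his experiments at larger $\rho$.

The known counterexamples compare algorithms run on the same sets. They leave open whether ADMM is Dykstra's algorithm in some larger space, as the parallel Dykstra method is. To our knowledge, neither a construction nor an obstruction of this kind was known for $\rho\ne1$. Our results are as follows.

1. Section 2 gives a test for whether a proximal method with linear, finite-state, fading memory is coordinate descent on a quadratic enlargement of (1). The test is exact when the added blocks are updated last. It yields a complete answer for relaxed two-set ADMM.
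2. Section 3 locates the threshold $\rho(2\rho-1)s=1$ for parallel-ADMM-CD. Below it, we find the least number of added blocks, when these are updated last.
3. Section 4 proves a lower bound for the lasso that applies to all such coordinate descent methods, and shows that parallel-ADMM-CD can beat it by nearly a square root.
4. Section 5 shows that allowing arbitrary convex sets in place of the added subspaces can raise the threshold in $\rho$ by at most a factor $\sqrt2+o(1)$, as $s\to0$.

## 2 Preliminaries and connections

We write $\Sigma=X^TX$ and $\|x\|_M^2=x^TMx$. All methods start at $w^{(0)}=0$. Their increments are $\Delta^{(k)}=w^{(k)}-w^{(k-1)}$, with $\Delta^{(k)}=0$ for $k\le0$. Proofs are in the appendix.

**Augmented problems.** An *augmentation* of (1) is a problem

$$
\min_{w,v}\;F(w)+\tfrac12\|Rw+W_1v_1+\cdots+W_mv_m\|^2,\tag{3}
$$

where $R=[R_1,\ldots,R_d]\in\mathbb R^{r\times p}$, each $W_l$ has full column rank, and the columns of $W_1,\ldots,W_m$ together span $\mathbb R^r$. Minimizing over $v$ returns (1).

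This form is general. Take any quadratic in $(w,v)$ whose minimum over $v$ is the squared loss, and measure $v$ from its optimal value at $w=0$. Its excess over the loss is then a positive semidefinite quadratic form, as in (3).

We run exact block coordinate descent on (3) from zero, visiting each block once per sweep in a fixed order. The *standard order* is $w_1,\ldots,w_d,v_1,\ldots,v_m$. For support function penalties, this is Dykstra's algorithm for projecting $(y,0)\in\mathbb R^{n+r}$ onto the intersection of the sets

$$
\{(u,u'):X_i^Tu+R_i^Tu'\in D_i\},\quad i\le d,\qquad\qquad\{(u,u'):W_l^Tu'=0\},\quad l\le m.
$$

An augmentation *realizes* a method if the two produce the same $w^{(k)}$ for all $k$, $y$ and $h$. Thus $R$ and the $W_l$ may depend on $X$ and on the method's parameters in any way, but not on $y$ or $h$.

The case $m=1$ is familiar. It underlies the product space of Pierra (1984), and the EM derivations of iterative thresholding by Figueiredo and Nowak (2003) and Xiong et al. (2016). With $m\ge2$, the added variables are not fully optimized in a sweep, so they remember the past.

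**Methods with memory.** Let $\operatorname{tril}(M)$ be the block lower triangular part of $M$, including the diagonal blocks. The *method with memory* $N_0,N_1,\ldots\in\mathbb R^{p\times p}$ is

$$
0\in\partial h(w^{(k)})-X^T(y-Xw^{(k-1)})+\operatorname{tril}(\Sigma+N_0)\Delta^{(k)}+\sum_{j\ge1}N_j\Delta^{(k-j)}.\tag{4}
$$

We make two standing assumptions.

- The matrix $N_0$ is symmetric, and the block diagonal part $\Lambda$ of $\Sigma+N_0$ is positive definite. Then (4) is solved by one proximal step per block.
- The memory is finite-state and fading: $N_j=\mathsf C\mathsf A^{j-1}\mathsf B$ for $j\ge1$, where $\mathsf A$ has spectral radius less than one.

Ordinary coordinate descent has $N_j=0$ for all $j$. We call (4) *parallel* if $\Sigma+N_0$ is block diagonal. Its *symbol* is the Hermitian matrix

$$
S(q)=N_0+\sum_{j\ge1}\big(N_jq^j+N_j^Tq^{-j}\big),\qquad q\in\mathbb C,\ |q|=1.
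$$

**Lemma 1.** *Let $P_l$ be the orthogonal projection onto $\operatorname{col}(W_l)^\perp$, and let $T=P_m\cdots P_1$. Then $\|T\|<1$, and coordinate descent on (3) in the standard order is the method with memory*

$$
N_j=R^TT^jR,\qquad j\ge0.\tag{5}
$$

*Conversely, for any real matrices $R,T$ with $\|T\|<1$, the method with memory (5) is realized by an augmentation in the standard order.*

**Theorem 1.** *Consider a method (4).*

*(a) If an augmentation realizes it, in any order, then $S(q)\succeq0$ for all $|q|=1$.*

*(b) An augmentation realizes it in the standard order if and only if $S(q)\succeq0$ for all $|q|=1$ and the null space of $S(q)$ does not depend on $q$.*

So, up to boundary cases, a method is coordinate descent exactly when its memory is an autocovariance sequence.

The proof draws on classical ideas. Algorithms are treated as linear systems by Lessard et al. (2016), and compared through their transfer functions by Zhao et al. (2021). The link between positive symbols and contractions belongs to dilation theory (Sz.-Nagy and Foiaş, 1970) and to the theory of dissipative systems (Willems, 1972). Factorizations of contractions into projections are due to Kuo and Wu (1989); see also Oikhberg (1999). We prove the versions we need.

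**Remark 1 (Which problems force the obstruction).** The necessity proofs use only $y=0$ and linear penalties. Alternatively, they need agreement only for all $y$ and all linear subspaces $D_i$, provided no two blocks are proportional single columns. See Lemma A.1.

**Remark 2 (Momentum).** Proximal gradient descent with step $t<1/\|\Sigma\|$ and constant Nesterov momentum $\beta\ge0$ has $N_0=I/t-\Sigma$, $N_1=-\beta N_0$, and no further memory. Its symbol is $(1-2\beta\operatorname{Re}q)N_0$. It is therefore realized by an augmentation if $\beta<1/2$, and by none if $\beta>1/2$.

**ADMM for two sets.** Take $X=[I,I]$, and let $h_1,h_2$ be the support functions of nonempty closed convex sets $C_1,C_2$. Give the two ADMM blocks the terms $\frac a2\|y-u_1\|^2$ and $\frac b2\|y-u_2\|^2$, where $a,b\ge0$ and $a+b>0$. With unit penalty and relaxation $\alpha\in(0,2]$ (Eckstein and Bertsekas, 1992), ADMM starts from $u_2^{(0)}=y$, $z^{(0)}=0$, and repeats

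$$
\begin{aligned}
u_1^{(k)}&=P_{C_1}\Big(\frac{ay+u_2^{(k-1)}-z^{(k-1)}}{1+a}\Big),&\bar u^{(k)}&=\alpha u_1^{(k)}+(1-\alpha)u_2^{(k-1)},\\
u_2^{(k)}&=P_{C_2}\Big(\frac{by+\bar u^{(k)}+z^{(k-1)}}{1+b}\Big),&z^{(k)}&=z^{(k-1)}+\bar u^{(k)}-u_2^{(k)}.
\end{aligned}\tag{6}
$$

The recursion in Tibshirani (2017) has $a=1/\rho$, $b=0$, $\alpha=1$. Splitting the quadratic evenly underlies the method of Aragón Artacho and Campoy (2018).

The multipliers $w_1^{(k)}$ and $w_2^{(k)}$ are the residuals of the two projections (input minus output), multiplied by $(1+a)/(a+b)$ and $(1+b)/(a+b)$ respectively. With this scaling, $w_1+w_2=y-u$ at a fixed point.

**Theorem 2.** *There is an augmentation that realizes (6), for all $y,C_1,C_2$, if and only if*

$$
a\ge1,\qquad b\ge1,\qquad\alpha^2(a+b)\le2(\alpha-1)(1+a)(1+b).\tag{7}
$$

*When (7) holds, the standard order can be used.*

Thus no choice of $a,b$ works for unrelaxed ADMM. Yet for every $\alpha\in(1,2]$ and all large enough $a=b$, ADMM on two arbitrary sets is Dykstra's algorithm in a larger space. At the corner $a=b=1$, $\alpha=2$, the memory vanishes, and (6) reduces to Dykstra's algorithm itself.

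## 3 Parallel coordinate descent

Fix $\rho>0$ and positive weights $\gamma_i$ summing to one, and put $\rho_i=\rho\gamma_i$. Parallel-ADMM-CD starts from $u^{(0)}=y$, $w^{(-1)}=w^{(0)}=0$, and repeats

$$
\begin{aligned}
u^{(k)}&=\frac{\rho u^{(k-1)}+y-X(2w^{(k-1)}-w^{(k-2)})}{1+\rho},\\
w_i^{(k)}&=\operatorname*{argmin}_{w_i}\;\tfrac12\big\|u^{(k)}-X_i(w_i-w_i^{(k-1)})/\rho_i\big\|^2+h_i(w_i)/\rho_i,\qquad i=1,\ldots,d.
\end{aligned}\tag{8}
$$

Tibshirani writes the last term as $h_i(w_i/\rho_i)$, which is the same for support functions. At $\rho=1$ the method is his parallel-Dykstra-CD.

Let $\Pi_i$ be the orthogonal projection onto $\operatorname{col}(X_i)$, and define

$$
\Gamma=\operatorname{blockdiag}(X_i^TX_i/\gamma_i),\qquad s=\lambda_{\max}(\Gamma^{-1}\Sigma)=\Big\|\sum_{i=1}^d\gamma_i\Pi_i\Big\|\in(0,1].
$$

For the lasso with unit-norm columns and equal weights, $s=\lambda_{\max}(\Sigma)/p$.

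**Theorem 3.** *Parallel-ADMM-CD is realized by an augmentation if $\rho(2\rho-1)s<1$. If $\rho(2\rho-1)s>1$, it is realized by none, in any order.*

*In the standard order, the number of added blocks is determined as follows. If $\rho=1$, one suffices. If $\rho<1$, two are necessary and sufficient. If $\rho>1$, then $m$ blocks suffice if and only if $m\ge2$ and*

$$
s\Big(\rho+\frac{2(\rho-1)}{\sec\varphi_m-1}\Big)\le1,\tag{9}
$$

*where $\varphi_m\in(0,\pi/2)$ is the unique solution of*

$$
\cos\varphi\,\cos^{m-1}\Big(\frac{\varphi}{m-1}\Big)=\frac\rho{1+\rho}.
$$

The construction is explicit and uses at most $2p$ added rows.

**Remark 3 (The cost of approaching the threshold).** As $m\to\infty$, the quantity $\sec\varphi_m-1$ tends to $1/\rho$ strictly from below. Hence, when $s<1$, the number of blocks required in the standard order diverges as $\rho$ increases to the threshold. For fixed $m\ge2$ and $s\to0$, expanding (9) shows that the largest admissible $\rho$ is asymptotic to $\sqrt{(m-1)/(2ms)}$.

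**Remark 4 (Two special cases).** For projection onto general sets we have $X_i=I$ and $s=1$, so (8) is realized by an augmentation exactly when $\rho\le1$. For single-column blocks, $\sum_i\gamma_i\Pi_i$ has trace one, so $s\ge1/n$. The experiments of Tibshirani (2017) report $n=100$ and $\rho=10,50,200$. All three values lie beyond the threshold for every design with that many rows.

## 4 A lower bound for the lasso

We now ask what is lost by insisting on coordinate descent. The lower bound holds for a wider class than (3).

A *descent scheme* uses a function $\Phi(w,v)$, with $v$ in an arbitrary set, such that:

- $\Phi(\cdot,v)$ is quadratic, with Hessian $H(v)$;
- $\Phi(w,v)\ge\frac12\|y-Xw\|^2$, with equality at the starting point $(0,v^{(0)})$.

Each sweep minimizes $\Phi+h$ exactly over each $w_i$ once, in any order. Between these updates, $v$ may change in any way that does not increase $\Phi$.

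We call the scheme *parallel* if $H(v)$ is block diagonal and $v$ changes only between sweeps, or if it is an augmentation realizing a parallel method (4). An example is parallel-Dykstra-CD with positive weights chosen afresh at every sweep. There $\Phi$ is the loss plus $\frac12\|w-w'\|^2_{\Gamma-\Sigma}$, and $v=(w',\gamma)$.

**Theorem 4.** *Let $p$ be even, $\nu\in(0,1)$, $\Sigma=\nu I+(1-\nu)\mathbf 1\mathbf 1^T$, and $h(w)=\lambda\|w\|_1$ with $\lambda>0$ and single-column blocks. There is a response $y$ such that every descent scheme satisfies*

$$
\frac{F(w^{(k)})-F^*}{F(0)-F^*}\ge\Big(\frac{1-k\eta}{1+k\eta}\Big)^2,\qquad k\le1/\eta,
$$

*where $F^*=\min F$ and $\eta=\nu$. For parallel schemes the same holds with $\eta=\nu/(p(1-\nu))$.*

For $\nu\le1/2$, a parallel scheme thus retains a quarter of its initial gap for $p/(6\nu)$ sweeps. Parallel-ADMM-CD is not bound by this.

**Theorem 5.** *Let $\rho\ge1$. Suppose that (1) has a solution, that $G_0=F(0)-F^*<\infty$, and that for some $\mu>0$,*

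$$
F(w)-F^*\ge\frac\mu2\min_{\hat w\in\operatorname{argmin}F}\|w-\hat w\|_\Gamma^2\qquad\text{whenever }F(w)-F^*\le3\rho^2G_0.
$$

*Then the iterates (8) satisfy, for $k\ge1$,*

$$
F(w^{(k)})-F^*\le3\rho^2\Big(1+\frac1\tau\Big)^{1-k}G_0,\qquad\tau=(1+\rho)\Big(1+2\max\Big\{1,\frac1{\mu\rho^2}\Big\}\Big).
$$

If $X$ has full column rank, the hypothesis holds with $\mu=\lambda_{\min}(\Gamma^{-1}\Sigma)\le1$. Then $\rho=1$ gives $\tau\le6/\mu$, and $\rho=\mu^{-1/2}$ gives $\tau\le6/\sqrt\mu$.

In the example of Theorem 4 with $\nu\le1/2$ and equal weights, $\mu=\nu/p$. Reducing the gap fourfold therefore takes $O(p/\nu)$ sweeps of parallel-Dykstra-CD, which is optimal among parallel descent schemes. It takes only $O(\sqrt{p/\nu}\log(p/\nu))$ sweeps of tuned parallel-ADMM-CD.

Square-root rates for tuned ADMM are known when one of its two terms is both smooth and strongly convex (Nishihara et al., 2015; Giselsson and Boyd, 2017). França and Bento (2017) relate such gains to lifted Markov chains. Both terms behind (8) contain constraints, so we give a direct proof. The iteration is also a preconditioned form of the method of Chambolle and Pock (2011).

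**Remark 5 (Renormalizing the weights).** Tibshirani conjectured that his bound for parallel-Dykstra-CD could be improved by renormalizing the weights over the nonzero coefficients. On this example, his bound corresponds to order $p^2/\nu$ sweeps per constant reduction of the error. Theorem 4 shows that no rule for the weights gets below order $p/\nu$. It counts sweeps from the start, and makes no claim about the eventual rate.

**Remark 6 (Tuning $\rho$ gives at most a square root).** Let $X$ have full column rank, $h=0$, and $\mu=\lambda_{\min}(\Gamma^{-1}\Sigma)$. There is a response for which (8) has $\limsup_k\|w^{(k)}-\hat w\|^{1/k}\ge1-\sqrt\mu$ for every $\rho>0$.

## 5 Extensions and discussion

**Adding arbitrary convex sets.** In (3), the sets added to the dual are subspaces. Allowing other closed convex sets amounts to placing convex penalties on the $v_l$. Suppose that minimizing over $v$ still returns the loss, and that $v$ starts at its optimum. The result is then a descent scheme with constant Hessian, and the following bound applies.

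**Theorem 6.** *Consider a descent scheme with $H(v)$ constant, in which $\Phi$, $v^{(0)}$, the order, and the rules for updating $v$ do not depend on $h$. If its iterates equal those of (8) for all $y$ and $h$, then*

$$
2\rho^2(\rho-1)s+3\rho^2s^2\le2\rho+1.\tag{10}
$$

For $s=1$, (10) says $\rho\le1$, so general sets gain nothing over subspaces. As $s\to0$, it gives $\rho\le(1+o(1))s^{-1/2}$, while subspaces already reach $(1-o(1))(2s)^{-1/2}$.

**Open cases.** We have not determined whether nonlinear sets can gain any of this factor $\sqrt2$. For nonstandard orders, we have not determined the least number of added blocks, or the case $\rho(2\rho-1)s=1$ with $s<1$. It would also be interesting to find a version of Theorem 1 for nonquadratic losses.

# Appendix: Proofs and Technical Details

## A.1 Recovering a method from its iterates

Method (4) has the form

$$
0\in\partial h(w^{(k)})-X^Ty+\sum_{j\ge0}K_j\Delta^{(k-j)},\tag{A.1}
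$$

with $K_0=\operatorname{tril}(\Sigma+N_0)$ and $K_j=\Sigma+N_j$ for $j\ge1$.

Coordinate descent on (3), in any order, has this form too. Let $e=Rw+\sum_lW_lv_l$. An update of $v_l$ replaces $e$ by $P_le$, and an update of $w_i$ adds $R_i\Delta_i^{(k)}$ to $e$. Just after the latter, the gradient in $w_i$ of the smooth part of (3) is

$$
X_i^T(Xw-y)+R_i^Te=-X_i^Ty+\Big(\sum_{j\ge0}\tilde K_j\Delta^{(k-j)}\Big)_i,\tag{A.2}
$$

for matrices $\tilde K_j$ that depend only on $X$, the augmentation and the order. Formula (A.2) holds for arbitrary increments, whether or not they are minimizers. The matrix $\tilde K_0$ is block triangular in the visiting order, with diagonal blocks $X_i^TX_i+R_i^TR_i$.

**Lemma A.1.** *Suppose that the two iterations agree either*

*(i) for $y=0$ and all linear $h$; or*

*(ii) for all $y$ and all $h_i$ that are indicators of linear subspaces, and no two blocks are proportional single columns.*

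*Then $K_j=\tilde K_j$ for all $j$.*

*Proof.* We use the formal power series $K(q)=\sum_jK_jq^j$ and $\Delta(q)=\sum_k\Delta^{(k)}q^k$. Both $K$ and $\tilde K$ are invertible, since their constant terms are.

In case (i), the penalty $h(w)=c^Tw$ gives $\Delta(q)=-K(q)^{-1}c\,q/(1-q)$. As $c$ is arbitrary, $K^{-1}=\tilde K^{-1}$.

In case (ii), first leave block $i$ free and fix the others at zero. This gives $K_{ii}^{-1}X_i^T=\tilde K_{ii}^{-1}X_i^T$, so $K_{ii}=\tilde K_{ii}$.

Next take $i\ne j$ and vectors $c_i,c_j$ with $X_ic_i,X_jc_j$ linearly independent. Confine $w_i,w_j$ to the lines through $c_i,c_j$, and the other blocks to zero. Choose $y$ with $c_i^TX_i^Ty=0$ and $c_j^TX_j^Ty=1$. Writing $\Delta_i=\delta_ic_i$ and $k_{ij}=c_i^TK_{ij}c_j$, we get

$$
k_{ii}\delta_i+k_{ij}\delta_j=0,\qquad k_{ji}\delta_i+k_{jj}\delta_j=q/(1-q).
$$

Since $k_{ii}\ne0$, these force $\delta_j\ne0$. The first equation then determines $k_{ij}$ from the iterates, so $c_i^T(K_{ij}-\tilde K_{ij})c_j=0$. Such pairs $(c_i,c_j)$ are dense, and hence $K_{ij}=\tilde K_{ij}$. ∎

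## A.2 Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** If $\|Te\|=\|e\|$, then every $P_l$ fixes $e$. So $e$ is orthogonal to all the $W_l$, and $e=0$. Thus $\|T\|<1$.

In the standard order, the value of $e$ after sweep $k$ is $e^{(k)}=T(e^{(k-1)}+R\Delta^{(k)})$. The optimality conditions for $w_1,\ldots,w_d$ read

$$
0\in\partial h(w^{(k)})-X^T(y-Xw^{(k-1)})+\operatorname{tril}(\Sigma+R^TR)\Delta^{(k)}+R^Te^{(k-1)}.
$$

Substituting $e^{(k-1)}=\sum_{j\ge1}T^jR\Delta^{(k-j)}$ gives (5).

For the converse, take a singular value decomposition $T=\sum_{i=1}^r\sigma_if_ig_i^T$, and let $\epsilon_i$ be the standard basis of $\mathbb R^r$. Choose $M\ge2$ so large that $\omega=\cos^M(\pi/(2M))$ satisfies $\omega^2\ge\|T\|$. We build a list of subspaces of $\mathbb R^r\oplus\mathbb R^r$, starting from $\mathbb R^r\oplus0$.

First rotate each $(g_i,0)$ to $(0,\epsilon_i)$ in $M$ equal steps, and record the span of the $r$ rotated vectors after each step. The rotations take place in mutually orthogonal planes. Projecting onto these spans in turn therefore sends $(g_i,0)$ to $\omega(0,\epsilon_i)$.

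Then rotate each $(0,\epsilon_i)$ to $(f_i,0)$ in $M$ steps, choosing the step angles separately for each $i$. By continuity, the product of their cosines can be any number in $[0,\omega]$. Make it $\sigma_i/\omega$.

The product of all the projections is $T\oplus0$. The subspaces have trivial intersection, since they include $\mathbb R^r\oplus0$ and $0\oplus\mathbb R^r$. Let the $W_l$ be bases of their orthogonal complements, and pad $R$ with $r$ zero rows. This augmentation has memory (5). ∎

**Proof of Theorem 1(a).** By Lemma A.1, $\tilde K=K$. In particular, $X_i^TX_i+R_i^TR_i$ is the $i$th block $\Lambda_i$ of $\Lambda$.

Set $y=0$. Drive the augmented iteration with arbitrary increments $\Delta^{(1)},\ldots,\Delta^{(L)}$, while still updating each $v_l$ by minimization. Consider $\frac12\|Xw\|^2+\frac12\|e\|^2$, which starts at zero. The $v$-updates do not increase it. By (A.2), the update of $w_i$ in sweep $k$ changes it by

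$$
\Big\langle\Big(\sum_jK_j\Delta^{(k-j)}\Big)_i,\Delta_i^{(k)}\Big\rangle-\tfrac12\|\Delta_i^{(k)}\|_{\Lambda_i}^2.
$$

Summing these changes gives

$$
\sum_k\Big[\tfrac12\Delta^{(k)T}(\Sigma+N_0)\Delta^{(k)}+\sum_{j\ge1}\Delta^{(k)T}(\Sigma+N_j)\Delta^{(k-j)}\Big]\ge\tfrac12\Big\|X\sum_k\Delta^{(k)}\Big\|^2.
$$

The terms in $\Sigma$ cancel. With $N_{-j}=N_j^T$, the block Toeplitz matrix $(N_{k-l})_{k,l\le L}$ is therefore positive semidefinite. Test it on the complex vector $(q^{-k}x)_{k\le L}$, divide by $L$, and let $L\to\infty$. This gives $x^*S(q)x\ge0$. ∎

**Proof of Theorem 1(b).** If the method is realized in the standard order, Lemmas 1 and A.1 give (5). Summing the series,

$$
S(q)=\big[(I-qT)^{-1}R\big]^*\,(I-T^TT)\,\big[(I-qT)^{-1}R\big].
$$

Since $\|T\|<1$, this is positive semidefinite, with null space $\operatorname{null}(R)$ for every $q$.

Conversely, suppose that $S\succeq0$ has a constant null space. The average of $S$ over the circle is $N_0$, so this space is $\operatorname{null}(N_0)$. Taking Fourier coefficients shows that all $N_j$ and $N_j^T$ vanish on it. We may thus restrict to its orthogonal complement and assume $S\succ0$. (If the complement is trivial, the method is ordinary coordinate descent.)

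The $N_j$ decay geometrically. Hence, for some $t>1$, the sequence $t^{|j|}N_j$ also has a positive definite symbol. It follows that

$$
\langle x,x'\rangle=\sum_{i,j\ge0}t^{|j-i|}\,x_i^TN_{j-i}\,x_j'
$$

is an inner product on finitely supported sequences in $\mathbb R^p$. Let $\mathcal H$ be the completion. The right shift $U$ is an isometry of $\mathcal H$. If $E$ places a vector in position zero, then $E^*U^jE=t^jN_j$.

Consider the map $f\mapsto(E^*U^jf)_{j\ge0}$. It sends $U^iEx$ to $(t^{i+j}N_{i+j}x)_{j\ge0}$. By the finite-state assumption, these sequences span a finite-dimensional space. By density, that space is the whole range of the map.

The kernel $\mathcal H_0$ of the map is thus closed and of finite codimension. It is invariant under $U$ and orthogonal to the range of $E$. Let $P$ be the orthogonal projection onto $\mathcal H_0^\perp$. Invariance gives $PU=PUP$, so $E^*(PU)^jE=t^jN_j$. On the finite-dimensional space $\mathcal H_0^\perp$, take $R=E$ and $T=PU/t$. Then (5) holds with $\|T\|\le1/t<1$, and Lemma 1 applies. ∎

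## A.3 Proof of Theorem 2

Put $A=1+a$, $B=1+b$, and

$$
\kappa=\frac{a+b}{AB},\qquad\theta=1-\alpha\kappa,\qquad\beta_1=\frac{b-1}A,\qquad\beta_2=\frac{a-1}B.
$$

Then $0<\kappa<1$, $|\theta|<1$, and $\beta_1\beta_2=1-2\kappa$. The multipliers satisfy $u_i^{(k)}\in\partial h_i(w_i^{(k)})$ and

$$
(a+b)w_1^{(k)}=ay+u_2^{(k-1)}-z^{(k-1)}-Au_1^{(k)},\qquad(a+b)w_2^{(k)}=z^{(k)}+b(y-u_2^{(k)}).
$$

Let $U_i=\sum_{k\ge1}(u_i^{(k)}-y)q^k$, $Z=\sum_{k\ge1}z^{(k)}q^k$, and $D=1-q$. The $z$-update gives $DZ=\alpha U_1-(D+\alpha q)U_2$. Eliminating $Z$, and omitting factors of $I_n$, we find

$$
(a+b)\Delta(q)=-\begin{pmatrix}AD+\alpha q&-q(2D+\alpha q)\\-\alpha&BD+\alpha q\end{pmatrix}\begin{pmatrix}U_1\\U_2\end{pmatrix}.
$$

The determinant of this matrix is $ABD(1-\theta q)$. Inverting it shows that (A.1) holds with

$$
\begin{aligned}
K(q)&=\frac{\kappa}{D(1-\theta q)}\begin{pmatrix}BD+\alpha q&q(2D+\alpha q)\\\alpha&AD+\alpha q\end{pmatrix}\\
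&=\frac\Sigma D-\begin{pmatrix}0&1\\0&0\end{pmatrix}+\frac1{1-\theta q}\begin{pmatrix}\beta_1&-\beta_1\beta_2q\\-\theta&\beta_2\end{pmatrix}.
\end{aligned}
$$

So (6) is the method with memory

$$
N_0=\begin{pmatrix}\beta_1&-\theta\\-\theta&\beta_2\end{pmatrix},\qquad N_j=-\theta^{j-1}\begin{pmatrix}\beta_1\\-\theta\end{pmatrix}\begin{pmatrix}-\theta&\beta_2\end{pmatrix},\quad j\ge1.
$$

Suppose that it is realized. Linear penalties are the support functions of singletons, so Theorem 1(a) applies, and averaging over $q$ gives $N_0\succeq0$. This says that $\beta_1,\beta_2\ge0$ and $(1-\alpha\kappa)^2\le1-2\kappa$, which is (7).

Conversely, under (7), write $N_0=R^TR$ with $R=[x_1,x_2]\in\mathbb R^{2\times2}$, and set $T=-x_1x_2^T$. Since $x_2^Tx_1=-\theta$, we have $T^j=\theta^{j-1}T$, and so $R^TT^jR=N_j$. Also $\|T\|^2=\beta_1\beta_2<1$. Lemma 1 completes the proof. ∎

## A.4 Proof of Theorem 3

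From here on, $\theta=\rho/(1+\rho)$ and $c=1-1/\rho$.

**The memory.** The $w$-updates in (8) say that

$$
0\in\partial h(w^{(k)})-X^Tu^{(k)}+\Gamma\Delta^{(k)}/\rho.
$$

The difference $\varepsilon^{(k)}=u^{(k)}-(y-Xw^{(k-1)})$ satisfies $\varepsilon^{(0)}=0$ and $\varepsilon^{(k)}=\theta(\varepsilon^{(k-1)}+cX\Delta^{(k-1)})$. Hence (8) is the method with memory

$$
N_0=\Gamma/\rho-\Sigma,\qquad N_j=-c\theta^j\Sigma,\quad j\ge1.\tag{A.3}
$$

Since $\sum_{j\ge1}\theta^j=\rho$, we have $S(1)=\Gamma/\rho-(2\rho-1)\Sigma$. If $\rho(2\rho-1)s>1$, this is not positive semidefinite, and Theorem 1(a) excludes every augmentation.

If $\rho=1$, take $R=(\Gamma-\Sigma)^{1/2}$ and $W_1=I$. Assume now that $\rho\ne1$. Write $\Gamma=V^TV$ and $\Sigma=V^T\operatorname{diag}(s_i)V$, where $s=s_1\ge\cdots\ge s_p\ge0$. Then

$$
N_0=V^T\operatorname{diag}(n_i)V,\qquad N_j=\theta^jV^T\operatorname{diag}(t_i)V,\qquad n_i=1/\rho-s_i,\quad t_i=-cs_i.
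$$

**Construction.** Let $m\ge2$. Take unit vectors $\xi_1,\ldots,\xi_m\in\mathbb R^2$, each obtained from the previous one by rotating through $\varphi_m/(m-1)$. The product $T$ of the projections $\xi_l\xi_l^T$ satisfies

$$
T^j=\theta^j\sec\varphi_m\;\xi_m\xi_1^T,\qquad j\ge1.
$$

The quadratic form $x\mapsto\sec\varphi_m\,(\xi_m^Tx)(\xi_1^Tx)$ has eigenvalues $(1\pm\sec\varphi_m)/2$. So there is an $x_i\in\mathbb R^2$ with $\|x_i\|^2=n_i$ and $x_i^TT^jx_i=t_i\theta^j$ for all $j\ge1$ exactly when

$$
\tfrac12n_i(1-\sec\varphi_m)\le t_i\le\tfrac12n_i(1+\sec\varphi_m).\tag{A.4}
$$

For $\rho<1$, this always holds, because $0\le t_i\le n_i$. For $\rho>1$, it holds for all $i$ exactly when (9) does.

Take the direct sum of $p$ such planes, with $R=\operatorname{blockdiag}(x_1,\ldots,x_p)V$ and $P_l=I_p\otimes\xi_l\xi_l^T$. The ranges of the $P_l$ have trivial intersection, and the memory is (A.3).

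As $m\to\infty$, we have $\cos\varphi_m\to\theta$, so the left side of (9) tends to $\rho(2\rho-1)s$. Thus some finite $m$ suffices whenever this number is less than one.

**Lower bound on $m$.** Take any realization in the standard order, with $T=P_m\cdots P_1$. By Lemmas 1 and A.1, the first column $x$ of $RV^{-1}$ satisfies

$$
\|x\|^2=n_1,\qquad x^TT^jx=t_1\theta^j\ne0,\quad j\ge1.\tag{A.5}
$$

If $m\le1$ then $T=0$, so we must have $m\ge2$.

We next reduce to projections of rank one, using a form of the Kalman (1963) reduction that preserves the product structure. Let $f_{l,k}=P_l\cdots P_1T^kx$ for $k\ge0$. Replace each $P_l$ by the projection onto $\operatorname{span}\{f_{l,k}:k\ge0\}$. Shrinking a subspace does not change the projection of a vector, as long as that projection stays in the smaller subspace. By induction, all $f_{l,k}$ are unchanged, and so is (A.5).

With these new projections, let $g_{l,k}=P_l\cdots P_m(T^T)^kx$. Then

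$$
\langle g_{l,k},f_{l,k'}\rangle=x^TT^{k+k'+1}x=t_1\theta^{k+k'+1}.
$$

The $f_{l,k'}$ span the range of $P_l$, so $g_{l,k}=\theta^kg_{l,0}\ne0$. Replace each $P_l$ by the projection onto the line through $g_{l,0}$. As before, the $g_{l,k}$ are unchanged. Then (A.5) is too, since $x^TT^jx=\langle x,g_{1,j-1}\rangle$.

We now have $P_l=\xi_l\xi_l^T$ for unit vectors $\xi_l$. Choose their signs so that consecutive angles $\psi_1,\ldots,\psi_{m-1}$ lie in $[0,\pi/2)$, and let $\psi$ be the angle between $\xi_1$ and $\xi_m$. From (A.5),

$$
\theta=\cos\psi\prod_l\cos\psi_l,\qquad t_1=\sec\psi\,(\xi_m^Tx)(\xi_1^Tx)\ge\tfrac12n_1(1-\sec\psi).
$$

The first identity forces $\psi<\pi/2$. By the triangle inequality, $\sum_l\psi_l\ge\psi$. As $\log\cos$ is concave and decreasing,

$$
\theta\le\cos\psi\,\cos^{m-1}\big(\psi/(m-1)\big),
$$

and so $\psi\le\varphi_m$. Therefore $t_1\ge\frac12n_1(1-\sec\varphi_m)$. For $\rho>1$, this is (9). ∎

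## A.5 Proof of Theorem 4

Choose $\hat w\in\{\pm1\}^p$ with $\mathbf 1^T\hat w=0$, and let $y=(1+\lambda/\nu)X\hat w$. Then $X^T(y-X\hat w)=\lambda\hat w$, so $\hat w$ is the solution, and $F(0)-F^*=\nu p/2$.

Since $\Phi(\cdot,v)$ dominates the loss, $H(v)\succeq\Sigma$. For a given sweep, let $\Lambda$ be the diagonal matrix of the curvatures $H_{ii}(v)$ used in its updates. By strong convexity in each coordinate, the sweep lowers $\Phi+h$ by at least $\frac12\|\Delta\|_\Lambda^2$.

In general $\Lambda\succeq I$, so $\|\Delta\|_\Lambda^2\ge\|\Delta\|_1^2/p$. For a parallel scheme we have $\Lambda\succeq\Sigma$. This is because either $\Lambda=H(v)$, or $\Lambda-\Sigma=N_0\succeq0$ by Theorem 1(a). Applying it to the vector of absolute values of $\Delta$ gives $\|\Delta\|_\Lambda^2\ge(1-\nu)\|\Delta\|_1^2$. In both cases, the sweep lowers $\Phi+h$ by at least $\nu\|\Delta\|_1^2/(2\eta p)$.

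Write $F(w^{(k)})-F^*=\epsilon^2\nu p/2$ with $\epsilon\ge0$. We have $\Phi+h\ge F$, with equality at the start. Summing over sweeps and using Cauchy–Schwarz,

$$
\frac{\nu\|w^{(k)}\|_1^2}{2\eta pk}\le\frac{\nu p}2(1-\epsilon^2).
$$

In particular $\epsilon\le1$. As $F$ is $\nu$-strongly convex, $\|w^{(k)}-\hat w\|\le\epsilon\sqrt p$, and so $\|w^{(k)}\|_1\ge(1-\epsilon)p$. Thus $(1-\epsilon)^2\le k\eta(1-\epsilon^2)$, which gives $\epsilon\ge(1-k\eta)/(1+k\eta)$. ∎

## A.6 Proof of Theorem 5

Let $\Omega=\Gamma-\Sigma\succeq0$ and $G_k=F(w^{(k)})-F^*$. Put $\delta_k=X\Delta^{(k)}$, $b_0=0$, and $b_k=\theta b_{k-1}+\delta_k$. Note that $0\le c<1$. By (A.3),

$$
g_k=cX^Tb_k-\Omega\Delta^{(k)}/\rho\in\partial F(w^{(k)}),\qquad k\ge1.
$$

Since $F-\frac12\|X\cdot\|^2$ is convex, for every $x$,

$$
F(x)\ge F(w^{(k)})+\langle g_k,x-w^{(k)}\rangle+\tfrac12\|X(x-w^{(k)})\|^2.\tag{A.6}
$$

We show that $G_k+Z_k$ contracts, where $Z_k=\|\Delta^{(k)}\|_\Omega^2+\frac c2\|b_k\|^2$.

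**Decrease.** Let $k\ge2$ and $J=\|b_k\|^2-\theta^2\|b_{k-1}\|^2$. Then

$$
2\langle b_k,\delta_k\rangle=J+\|\delta_k\|^2,\qquad2\theta\langle b_{k-1},\delta_k\rangle=J-\|\delta_k\|^2.
$$

Taking $x=w^{(k-1)}$ in (A.6) gives

$$
G_{k-1}-G_k\ge\|\Delta^{(k)}\|_\Omega^2/\rho-cJ/2.\tag{A.7}
$$

Using (A.6) at both $k$ and $k-1$ gives $\langle g_k-g_{k-1},\Delta^{(k)}\rangle\ge\|\delta_k\|^2$. Multiply by $\rho$, and use $b_k-b_{k-1}=\delta_k-(\theta/\rho)b_{k-1}$, to get

$$
\langle\Omega(\Delta^{(k-1)}-\Delta^{(k)}),\Delta^{(k)}\rangle\ge\|\delta_k\|^2+c\theta\langle b_{k-1},\delta_k\rangle.
$$

It follows that

$$
\|\Delta^{(k-1)}\|_\Omega^2-\|\Delta^{(k)}\|_\Omega^2\ge cJ+\|\delta_k\|^2.\tag{A.8}
$$

Adding (A.7) and (A.8),

$$
(G_{k-1}+Z_{k-1})-(G_k+Z_k)\ge\frac{\|\Delta^{(k)}\|_\Omega^2}\rho+\frac c2(1-\theta^2)\|b_{k-1}\|^2+\|\delta_k\|^2\ge\frac{Z_k}{1+\rho}.\tag{A.9}
$$

The last step uses $\|b_k\|^2\le\theta\|b_{k-1}\|^2+\|\delta_k\|^2/(1-\theta)$ and $1-\theta=1/(1+\rho)$.

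**The first step.** Write $\Delta=w^{(1)}$. Its optimality condition gives $h(\Delta)-h(0)-y^TX\Delta\le-\|\Delta\|_\Gamma^2/\rho$. By convexity of $h$ and $\Sigma\preceq\Gamma$,

$$
F(\Delta/\rho)\le F(0)-\|\Delta\|_\Gamma^2/(2\rho^2).
$$

So $\|\Delta\|_\Gamma^2\le2\rho^2G_0$. Also $G_1\le G_0+\frac12\|X\Delta\|^2$. Together these give $G_1+Z_1\le G_0+\|\Delta\|_\Gamma^2\le3\rho^2G_0$. By (A.9), the growth hypothesis applies at every iterate.

**Contraction.** In (A.6), let $x$ be a solution nearest to $w^{(k)}$ in the norm $\|\cdot\|_\Gamma$. Since $\Omega\preceq\Gamma$,

$$
G_k\le\frac{c^2}2\|b_k\|^2+\frac{\|\Delta^{(k)}\|_\Omega}\rho\sqrt{\frac{2G_k}\mu}\le\frac{c^2}2\|b_k\|^2+\frac{G_k}2+\frac{\|\Delta^{(k)}\|_\Omega^2}{\mu\rho^2}.
$$

Thus $G_k\le2\max\{1,1/(\mu\rho^2)\}Z_k$. Inserting this in (A.9) gives $G_{k-1}+Z_{k-1}\ge(1+1/\tau)(G_k+Z_k)$, and the theorem follows. ∎

## A.7 Proofs of Theorem 6 and Remark 6

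Both proofs use one calculation. Let $\Sigma x=\sigma\Gamma x$ with $\sigma\in(0,1]$, and take $y=Xx$ and $h=0$. Solving (A.1) with the memory (A.3) gives

$$
\Delta(q)=\frac{\rho\sigma q(1-\theta q)}{Q(q)}\,x,\qquad Q(q)=(1-q)(1-\theta q)+\sigma\theta q(2-q).\tag{A.10}
$$

Write $Q(q)=1+a_1q+a_2q^2$, where $a_1=-(1+\theta-2\sigma\theta)$ and $a_2=\theta(1-\sigma)$. Since $Q(1)>0$, $Q(-1)>0$ and $0\le a_2<1$, the zeros of $Q$ lie outside the closed unit disk.

**Proof of Theorem 6.** Put a linear penalty $\ell^Tw_i$ on block $i$ alone. Nothing before the first update of $w_i$ depends on $\ell$. So the derivative of $w_i^{(1)}$ in $\ell$ is $-H_{ii}^{-1}$ for the descent scheme, while it is $-\rho\Gamma_{ii}^{-1}$ for (8). Hence $H_{ii}=\Gamma_{ii}/\rho$.

Now use (A.10) with $\sigma=s$ and $\|x\|_\Gamma^2=\rho$, so that $F(0)=\rho s/2$ and $F^*=0$. Each sweep lowers $\Phi$ by at least $\|\Delta^{(k)}\|_\Gamma^2/(2\rho)$. Therefore $\rho s\,\mathcal E\le1$, where $\mathcal E$ is the sum of the squared Taylor coefficients of $(1-\theta q)/Q(q)$. The variance formula for an ARMA(2,1) process gives

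$$
\mathcal E=\frac{(1+\theta^2)(1+a_2)+2\theta a_1}{(1-a_2)\big((1+a_2)^2-a_1^2\big)}=\frac{1+2\rho+\rho s(2\rho^2+2\rho-1)}{\rho s(1+\rho s)(2+4\rho-3\rho s)}.
$$

Clearing the denominator in $\rho s\,\mathcal E\le1$ yields (10). ∎

**Proof of Remark 6.** Use (A.10) with $\sigma=\mu$, and factor $Q(q)=(1-z_1q)(1-z_2q)$. Then $(1-z_1)(1-z_2)=\theta\mu$, so some $z_j$ has $|z_j|\ge1-\sqrt\mu$. A factor of $Q$ cancels against the numerator only if $Q(1/\theta)=0$, that is, only if $\rho=1$. In that case the remaining factor is $1-(1-\mu)q$. In all cases $\limsup_k\|\Delta^{(k)}\|^{1/k}\ge1-\sqrt\mu$, and the same bound follows for $\|w^{(k)}-\hat w\|$. ∎
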